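# Consistent estimation of regularly varying space-time processes without mixing rates: one record versus two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which features of the extremal dependence of a regularly varying process can be estimated when neither a mixing rate nor a bound on the pre-asymptotic bias is available. The process has standardised tails, $J$ independent records are observed on a domain which is partly fixed and partly increasing, and only stationarity and ergodicity in the increasing directions are assumed.

For $J=1$ the worst-case limiting error of any test between two tail measures is at least $1/2$, even among $\alpha$-mixing processes with unit Fréchet margins. For $J\ge2$ the optimal error lies between $p^{J-1}/3$ and $p^{J-1}$, where $p$ is the largest weight with which one of the two tail measures is a mixture component of the other. The upper bound is achieved by a least squares estimator whose threshold is found by comparing the records. This yields a necessary and sufficient condition for consistent estimation in compact models.

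For identifiable fractional Brown-Resnick tails with exponents below 2 and a compact parameter space, two records are necessary and sufficient if all dimensions increase. On a fixed spatial domain no finite number of records suffices for the spatial scale parameter of the separable model. Without a model, the optimal worst-case limiting error for the extremogram is of exact order $1/J$. The standardisation cannot be dropped, and convergence in probability cannot be strengthened to almost sure convergence.

## 1 Introduction

Extremal dependence in a regularly varying process is described by its tail measure, and at the level of pairs by the extremogram of Davis and Mikosch (2009). Limit theory for the empirical extremogram of spatial and space-time processes is due to Cho et al. (2016) and Buhl and Klüppelberg (2018). Buhl et al. (2019) fit Brown-Resnick models to it. Buhl and Klüppelberg (2019) treat general parametric models by generalised least squares, on domains with some fixed and some increasing dimensions.

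All these estimators need a threshold. It has to be high enough for the pre-asymptotic bias to be small, and low enough for the exceedances to obey a law of large numbers. Theorems therefore assume a threshold sequence which is compatible with the mixing coefficients, or they assume a specific model for the whole process. Kulik and Soulier (2020) give an account of the first approach. For the second, under long memory, see Oesting and Rapp (2023) and Scheffel et al. (2026). Threshold rules with guarantees, such as those of Drees and Kaufmann (1998) and Boucheron and Thomas (2015) for the tail index, rely on independent data. In a space-time application neither the mixing rate nor the bias is known, and Buhl and Klüppelberg (2019) recommend a range of quantiles over which the estimates are stable.

For every ergodic regularly varying process some slowly increasing threshold gives a consistent estimator. We ask whether the data can find one, or whether any other method can replace it. The answer depends on the number $J$ of independent records. For processes with standardised tails we prove the following.

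– With one record, no non-constant feature of the tail measure can be estimated consistently. This remains so if there are only two candidate tail measures, the margins are unit Fréchet and the process is $\alpha$-mixing (Theorem 2).

– With $J\ge 2$ records there is an estimator whose limiting probability of error is at most $p^{J-1}$. Here $p$ is the largest weight with which a wrong tail measure of the model is a mixture component of the true one (Theorem 1). For two candidates this is optimal up to a factor 3 (Corollary 1).

– Consequently, a continuous functional on a compact model can be estimated consistently from two records if and only if it takes the same value at a tail measure and at all its mixture components in the model. If two records do not suffice, then no finite number does (Theorem 3).

– Fractional Brown-Resnick tails with exponents below 2 satisfy this criterion when all dimensions increase. On a fixed spatial domain the answer differs between separable and time-shifted models (Theorem 5).

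– For the extremogram itself, the optimal worst-case limit of the mean absolute error lies between $1/(4(J+1))$ and $1/J$ (Corollary 2).

The results concern consistency and limiting error probabilities. We make no claim about rates of convergence.

The closest earlier work belongs to the theory of ergodic processes. Ornstein and Weiss (1990, 2007) study which properties of a process can be learnt from one path, and Adams and Nobel (1998) show that its marginal density cannot. Our lower bounds share with these papers the idea of changing a process on ever longer scales in order to defeat a given estimator. Lemma A.4 is modelled on the locking sequences of Blum and Blum (1975). The impossibility of tuning a method without knowing the noise level has a counterpart in inverse problems (Bakushinskii, 1984). Our threshold rule is related to the method of Lepskii (1990), with the other records taking the place of a variance bound. The weight $p$ is the mixture proportion of Blanchard et al. (2010). We know of no earlier result of this kind for tail measures, nor of the distinction between one and two records.

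Section 2 fixes the setting. Section 3 introduces the estimator and bounds its error. Section 4 contains the lower bounds and the criterion, and Section 5 applies them to Brown-Resnick models. The constructions behind the lower bounds are carried out in the Appendix.

## 2 Model description and the observation scheme

**Assumption 1.** Let $d=q+w$ with $q\ge0$ and $w\ge1$, and let $\mathcal F\subset\mathbb Z^q$ be finite and non-empty. The process $X$ is nonnegative and indexed by $\mathcal S=\mathcal F\times\mathbb Z^w$. We observe $J$ independent copies $X^{(1)},\dots,X^{(J)}$, called *records*, on
$$\mathcal D_n=\mathcal F\times\{1,\dots,n\}^w .$$
The number $J$ is fixed and $n\to\infty$.

For $q=0$ all dimensions increase. We identify $i\in\mathbb Z^w$ with $(0,i)\in\mathbb Z^d$. Stationarity and ergodicity always refer to these shifts. We put $\mathcal B_r=\mathcal F\times\{-r,\dots,r\}^w$ and $M_r=|\mathcal B_r|$.

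**Definition 1 (Tail measure).** A *tail measure* is a family $\mu=(\mu_{\mathcal A})$, indexed by the finite sets $\mathcal A\subset\mathcal S$, of measures on $[0,\infty)^{\mathcal A}\setminus\{0\}$ which are homogeneous of order $-1$, consistent under projections and shift invariant, and which satisfy $\mu_{\{s\}}((1,\infty))=1$ for all $s$. A stationary process $X$ *has tail measure* $\mu$ if, for all $\mathcal A$,
$$t\,\mathbb P(X_{\mathcal A}/t\in\cdot)\stackrel{v}{\to}\mu_{\mathcal A},\qquad t\to\infty. \tag{2.1}$$

In particular $t\,\mathbb P(X(s)>t)\to1$, which is what we mean by *standardised tails*. The $\mu_{\mathcal A}$ are the exponent measures of a stationary max-stable process $\eta^\mu$ with unit Fréchet margins (Resnick, 1987, Chapter 5). The set $\mathcal M$ of all tail measures is compact and metrisable under vague convergence of all $\mu_{\mathcal A}$. For distinct $s,s+h\in\mathcal S$ the extremogram
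$$\rho=\rho(\mu)=\lim_{t\to\infty}\mathbb P(X(s+h)>t\mid X(s)>t)=\mu_{\{s,s+h\}}\big((1,\infty)^2\big) \tag{2.2}$$
is a continuous function on $\mathcal M$.

**Definition 2.** We write $\mathcal P(\mu)$ for the class of stationary ergodic processes with tail measure $\mu$. We write $\mathcal P^*(\mu)$ for the subclass of processes which have unit Fréchet margins and are $\alpha$-mixing with respect to the increasing directions (see Appendix A.1).

Upper bounds are proved on $\mathcal P(\mu)$ and lower bounds on $\mathcal P^*(\mu)$. The mixing property in $\mathcal P^*(\mu)$ is condition (M1) of Buhl and Klüppelberg (2019), without their conditions on the rate. Both classes are non-empty for every $\mu$ by Lemma A.3.

**Definition 3 (Share).** For $\mu,\mu'\in\mathcal M$ the *share* of $\mu'$ in $\mu$ is
$$p(\mu'|\mu)=\max\{p\ge0:\ p\,\mu'_{\mathcal A}\le\mu_{\mathcal A}\text{ for all finite }\mathcal A\subset\mathcal S\}.$$

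Since the margins agree, $p(\mu'|\mu)\le 1$, with equality only for $\mu'=\mu$. If $p\mu'\le\mu$ and $p<1$, then $\mu=p\mu'+(1-p)\mu''$ for a tail measure $\mu''$.

## 3 Least squares estimation with a data-driven threshold

For all $r,k\in\mathbb N$ take a countable, uniformly dense set of nonnegative continuous functions on $[0,\infty]^{\mathcal B_r}$ which vanish on $[0,1/k]^{\mathcal B_r}$. Enumerate all these functions as $f_1,f_2,\dots$, and let $\mathcal B_{r(l)}$ be the window of $f_l$. We identify $\mu$ with the sequence of integrals $(\mu(f_l))_{l\ge1}$. On $[0,\infty)^{\mathbb N}$ we use the weighted least squares distance
$$D(a,b)=\Big(\sum_{l\ge1}2^{-l}\min\{1,|a_l-b_l|^2\}\Big)^{1/2}\le 1 .$$
It induces the product topology, and on $\mathcal M$ the vague topology. Moreover, $\lambda\mu'\le\mu$ holds if and only if $\lambda\mu'(f_l)\le\mu(f_l)$ for all $l$.

The pre-asymptotic and the empirical tail measure at level $t$ are the sequences
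$$\mu_t(f_l)=t\,\mathbb E f_l\big(X_{\mathcal B_{r(l)}}/t\big),\qquad 
\hat\mu^{(j)}_{n,t}(f_l)=\frac{t}{n^w}\sum_{i:\ \mathcal B_{r(l)}+i\subset\mathcal D_n}f_l\big(X^{(j)}_{\mathcal B_{r(l)}+i}/t\big).$$
Stationarity gives
$$\mathbb E\,\hat\mu^{(j)}_{n,t}(f_l)\le\mu_t(f_l)\qquad\text{for all }n,t,l. \tag{3.1}$$

**Definition 4.** Let $\mathcal K\subset\mathcal M$ be compact.

1. Let $\hat m_n$ be the largest $m\le n$ such that $D(\hat\mu^{(j)}_{n,t},\hat\mu^{(1)}_{n,t})\le 1/t$ for all $j\le J$ and all integers $1\le t\le m$.
2. Let $(\hat t_n,\hat\mu_n)$ be a measurable minimiser of
$$D(\hat\mu^{(1)}_{n,t},\mu')+1/t\qquad\text{over }t\in\{1,\dots,\hat m_n\},\ \mu'\in\mathcal K. \tag{3.2}$$

The threshold is thus raised until the records disagree for the first time. Below that level the model is fitted by least squares, with a preference for high thresholds. It is essential that all levels beyond the first disagreement are discarded, even if the records agree there again.

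**Theorem 1.** *Let $\mathcal K\subset\mathcal M$ be compact, $\mu\in\mathcal K$, $X\in\mathcal P(\mu)$ and $J\ge2$. Then for every non-empty closed set $C\subset\mathcal K$,*
$$\limsup_{n\to\infty}\mathbb P(\hat\mu_n\in C)\le\sup_{\mu'\in C}\,p(\mu'|\mu)^{J-1}. \tag{3.3}$$

*Proof.* For fixed $t$ the ergodic theorem gives $D(\hat\mu^{(j)}_{n,t},\mu_t)\to0$ a.s. for all $j$. Hence $\hat m_n\to\infty$ a.s. The minimum $\Lambda_n$ of (3.2) therefore satisfies $\limsup_n\Lambda_n\le D(\mu_t,\mu)+1/t$ for every $t$. By (2.1), $\Lambda_n\to0$ a.s.

Fix $\lambda>\sup_{\mu'\in C}p(\mu'|\mu)$. For each $\mu'\in C$ there are an index $l$ and a number $c>0$ with
$$\mu(f_l)<\lambda c\quad\text{and}\quad c<\mu'(f_l).$$
By compactness, finitely many of the open sets $\{a:a_l>c\}$ cover $C$. Call them $O_1,\dots,O_L$. There is $\varepsilon>0$ such that every ball of radius $2\varepsilon$ with centre in $C$ lies in one of them. Choose an integer $t_0>1/\varepsilon$ such that $\mu_t(f_l)<\lambda c$ for all $t\ge t_0$ and for each of the $L$ pairs $(l,c)$. Markov's inequality and (3.1) give
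$$\mathbb P(\hat\mu^{(j)}_{n,t}\in O_k)\le\lambda\qquad\text{for all }n,\ t\ge t_0,\ k\le L. \tag{3.4}$$

Let $\sigma$ be the first integer $t\in[t_0,n]$ with $D(\hat\mu^{(1)}_{n,t},C)<\varepsilon$, and $\sigma=\infty$ if there is none. If $\sigma<\infty$, let $k^*$ be the first index such that $O_{k^*}$ contains the open ball of radius $\varepsilon$ around $\hat\mu^{(1)}_{n,\sigma}$. Both $\sigma$ and $k^*$ depend on the first record only.

Suppose that $\hat\mu_n\in C$ and $\Lambda_n<1/t_0$. Then $\hat t_n>t_0$ and $D(\hat\mu^{(1)}_{n,\hat t_n},C)<\varepsilon$, so that $\sigma\le\hat t_n\le\hat m_n$. By the definition of $\hat m_n$, all records agree at level $\sigma$ up to $1/\sigma<\varepsilon$. Thus $\hat\mu^{(j)}_{n,\sigma}\in O_{k^*}$ for $j=2,\dots,J$. Conditioning on the first record and using independence and (3.4), we obtain
$$\mathbb P(\hat\mu_n\in C)\le\mathbb P(\Lambda_n\ge1/t_0)+\lambda^{J-1}.$$
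Let $n\to\infty$, and then let $\lambda$ decrease to $\sup_{\mu'\in C}p(\mu'|\mu)$. ∎

## 4 Lower bounds and a criterion for consistency

A *test* is a sequence of measurable $[0,1]$-valued functions $\varphi_n$ of the $J$ records on $\mathcal D_n$. This includes randomised decisions. We write $\mathbb E_X$ for the expectation when the records are independent copies of $X$. The worst-case limiting error of a test between classes $\mathcal Q_0$ and $\mathcal Q_1$ is
$$e(\varphi;\mathcal Q_0,\mathcal Q_1)=\max\Big\{\sup_{X\in\mathcal Q_0}\limsup_{n\to\infty}\mathbb E_X\varphi_n,\ \sup_{X\in\mathcal Q_1}\limsup_{n\to\infty}\mathbb E_X(1-\varphi_n)\Big\}.$$
The limit is taken for each fixed process, so no uniformity is demanded of the test.

**Theorem 2.** *Let $\mu_0\ne\mu_1$ be tail measures, let $\varphi$ be a test, and put $e=e(\varphi;\mathcal P^*(\mu_0),\mathcal P^*(\mu_1))$.*

*(i) If $J=1$, then $e\ge1/2$.*

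*(ii) If $J\ge 2$ and $0<p\le p(\mu_1|\mu_0)$, then $e\ge Q/(1+Q)$, where $Q=\lfloor1/p\rfloor\,p^J$.*

The proof is given in Appendix A.4. The idea is as follows. A record with tail measure $\mu_0$ is made to imitate $\mu_1$ in one of $K$ widely separated ranges of levels, chosen at random, and to show no exceedances above that range. The missing exceedances occur in rare regimes which last much longer than the record. In each range only a fraction of all records imitates $\mu_1$, so the tail measure is preserved. A single record always imitates $\mu_1$ somewhere. Several records mislead the test when they all choose the same range.

Let $R_J(\mu_0,\mu_1)$ be the infimum of $e(\varphi;\mathcal P(\mu_0),\mathcal P(\mu_1))$ over all tests.

**Corollary 1.** *Let $\mu_0\neq\mu_1$ and $p=\max\{p(\mu_1|\mu_0),p(\mu_0|\mu_1)\}$. Then $R_1(\mu_0,\mu_1)=1/2$, and*
$$\tfrac13\,p^{J-1}\le R_J(\mu_0,\mu_1)\le p^{J-1},\qquad J\ge2 .$$

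*Proof.* For $J=1$ the test $\varphi_n=1/2$ attains the bound of Theorem 2(i). For $J\ge2$ the upper bound is Theorem 1 with $\mathcal K=\{\mu_0,\mu_1\}$. The lower bound is trivial for $p=0$. Otherwise it follows from Theorem 2(ii), since $p\lfloor1/p\rfloor\ge1/2$ gives $Q\ge p^{J-1}/2$. ∎

**Remark 1.** If $p(\mu_0|\mu_1)=0$ and $1/p(\mu_1|\mu_0)$ is an integer, then $R_J=p^{J-1}/(1+p^{J-1})$ exactly. The lower bound is Theorem 2, and it is attained by $\varphi_n=\mathbf 1\{\hat\mu_n=\mu_1\}/(1+p^{J-1})$.

An estimator of a functional $\psi$ is called *universally consistent on $\mathcal K$* if it converges to $\psi(\mu)$ in probability for every $\mu\in\mathcal K$ and every $X\in\mathcal P(\mu)$.

**Theorem 3 (Criterion for consistency).** *Let $\mathcal K\subset\mathcal M$ be compact, and let $\psi$ be a continuous map from $\mathcal K$ into a metric space.*

*(i) For $J=1$ a universally consistent estimator of $\psi$ exists if and only if $\psi$ is constant.*

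*(ii) For each $J\ge2$ such an estimator exists if and only if*
$$\mu,\mu'\in\mathcal K\ \text{ and }\ p(\mu'|\mu)>0\quad\Longrightarrow\quad\psi(\mu')=\psi(\mu). \tag{4.1}$$
*In that case $\psi(\hat\mu_n)$ is universally consistent.*

*Both statements remain true if $\mathcal P(\mu)$ is replaced by $\mathcal P^*(\mu)$.*

*Proof.* If $\psi(\mu_0)\ne\psi(\mu_1)$, a consistent estimator gives a test with $e=0$, by deciding for the nearer value. Theorem 2 excludes this for $J=1$, and for $J\ge2$ if $p(\mu_1|\mu_0)>0$. Conversely, assume (4.1). Apply Theorem 1 to the closed set of all $\mu'\in\mathcal K$ for which $\psi(\mu')$ has distance at least $\varepsilon$ from $\psi(\mu)$. On this set $p(\mu'|\mu)=0$. ∎

The extremogram violates (4.1) on $\mathcal K=\mathcal M$. Its irreducible error is nevertheless of smaller order than the $J^{-1/2}$ which averaging over records would suggest.

**Corollary 2 (Extremogram).** *Let $\rho$ be as in (2.2), and define*
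$$r_J=\inf_{(\hat\rho_n)}\ \sup_{\mu\in\mathcal M}\ \sup_{X\in\mathcal P(\mu)}\ \limsup_{n\to\infty}\mathbb E_X|\hat\rho_n-\rho(\mu)| .$$
*Then $r_1=1/2$, and*
$$\frac1{4(J+1)}\le r_J\le\frac1J,\qquad J\ge2 .$$
*Moreover, for $J\ge 2$, $\mathcal K=\mathcal M$, every $X\in\mathcal P(\mu)$ and $0<\varepsilon<1$,*
$$\limsup_{n\to\infty}\mathbb P\big(|\rho(\hat\mu_n)-\rho(\mu)|\ge\varepsilon\big)\le(1-\varepsilon)^{J-1}. \tag{4.2}$$

*Proof.* Write $\rho=\rho(\mu)$ and $\rho'=\rho(\mu')$. If $p\mu'\le\mu$, then $p\rho'\le\rho$ and $p(1-\rho')\le1-\rho$. Hence $|\rho'-\rho|\ge\varepsilon$ implies $p\le1-\varepsilon$, and Theorem 1 gives (4.2). Integrating over $\varepsilon$ and using Fatou's lemma yields $r_J\le1/J$.

For the lower bound let $\mu_1$ and $\mu_2$ be the tail measures of independence and of complete dependence. Put $p=J/(J+1)$ and $\mu_0=p\mu_1+(1-p)\mu_2$. Then $\rho(\mu_1)=0$ and $\rho(\mu_0)=1/(J+1)$. Given $\hat\rho_n$, let $\varphi_n$ be $1-(J+1)\hat\rho_n$, truncated to $[0,1]$. Both errors of this test are at most $(J+1)\mathbb E|\hat\rho_n-\rho|$. Theorem 2(ii) applies with $Q\ge p^J\ge\exp(-1)$, so that $Q/(1+Q)>1/4$.

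For $J=1$ apply Theorem 2(i) in the same way to $\mu_1$ and $\mu_2$. The constant estimator $1/2$ attains the resulting bound. ∎

In particular, (4.2) provides confidence intervals which are asymptotically valid for every ergodic process with standardised tails.

The next theorem shows that two features of Theorem 3 cannot be improved. Let $\mathcal P^\circ(\mu)$ be the class of stationary $\alpha$-mixing processes which satisfy (2.1) with limit $c\mu$ for some unspecified $c>0$.

**Theorem 4.** *Let $\mu_0\ne\mu_1$ be tail measures and let $J\ge1$ be arbitrary.*

*(i) Every test satisfies $e(\varphi;\mathcal P^\circ(\mu_0),\mathcal P^\circ(\mu_1))\ge1/2$.*

*(ii) Suppose that a $\{0,1\}$-valued test satisfies $\varphi_n\to1$ in probability on $\mathcal P^*(\mu_1)$. Then there is $X\in\mathcal P^*(\mu_0)$ for which almost surely $\varphi_n=1$ infinitely often.*

The proof is given in Appendix A.5.

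**Remark 2.**

(i) The proof of Theorem 1 does not use the normalisation of the margins. If $c$ is known to lie in a compact subinterval of $(0,\infty)$, it applies to the compact set of measures $c\mu$ with $\mu\in\mathcal K$. Positivity of shares is unaffected by such constants, so under (4.1) two records still suffice.

(ii) Theorem 2(i) needs both the mixing rate and the bias to be unknown. If the mixing coefficients obey known bounds tending to zero, Chebyshev's inequality gives consistency at a slowly increasing deterministic threshold. Suppose instead that $D(\mu_t,\mu)\le b(t)$ for a known function $b(t)\to0$. Take the largest $m\le n$ for which the closed balls of radius $b(t)+1/t$ around $\hat\mu^{(1)}_{n,t}$, $t\le m$, have a common point in $\mathcal K$. For each fixed $t$, such a point is eventually within $2(b(t)+1/t)$ of $\mu$. So one record gives strong consistency in this case.

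(iii) The processes constructed for Theorems 2 and 4 are stationary in the increasing directions. Suppose that $\mu_0$ and $\mu_1$ extend to stationary tail measures on $\mathbb Z^d$ and, for Theorem 2(ii), that $p\mu_1\le\mu_0$ holds on $\mathbb Z^d$. Applying the theorems with $q=0$ to a test which ignores part of the data then gives counterexamples which are stationary and mixing in all directions.

## 5 Processes with Brown-Resnick tails

Let $W$ be a centred Gaussian process on $\mathbb Z^d$ with stationary increments and $\mathbb Var[W(s+h)-W(s)]=2\delta(h)$. Let $\mu^\delta$ be the tail measure on $\mathcal S$ of the associated Brown-Resnick process (Kabluchko et al., 2009). The class $\mathcal P(\mu^\delta)$ consists of all ergodic processes with this tail measure, whether max-stable or not.

We use the following representation (Kabluchko et al., 2009; Engelke et al., 2015). For $s_0\in\mathcal A$, the measure $\mu^\delta_{\mathcal A}$ is the image of $\xi^{-2}d\xi\otimes N^\delta_{\mathcal A}$ under $(\xi,y)\mapsto\xi\exp(y)$, where $N^\delta_{\mathcal A}$ is the law of
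$$Y(s)=W(s)-W(s_0)-\delta(s-s_0),\qquad s\in\mathcal A .$$
Since $Y(s_0)=0$, this map is injective. Therefore
$$p\,\mu^{\delta'}_{\mathcal A}\le\mu^\delta_{\mathcal A}\iff p\,N^{\delta'}_{\mathcal A}\le N^\delta_{\mathcal A}. \tag{5.1}$$

**Proposition 1.** *Let $s,s+h\in\mathcal S$, and put $c_h(i)=\delta(i+h)+\delta(i-h)-2\delta(i)$ for $i\in\mathbb Z^w$. Assume that*
$$n^{-w}\sum_{\|i\|_\infty\le n}c_h(i)^2\to0,\qquad n\to\infty. \tag{5.2}$$
*Then $p(\mu^{\delta'}|\mu^\delta)>0$ implies $\delta'(h)=\delta(h)$.*

*Proof.* Let $p=p(\mu^{\delta'}|\mu^\delta)>0$. Take two independent copies $Y$ and $Y^*$, and put $\tilde Y=(Y-Y^*)/\sqrt2$. This process is centred and has the covariances of $Y$. By (5.1), on every finite set the law of $\tilde Y$ under $\delta'$ is at most $p^{-2}$ times its law under $\delta$. Consider
$$S_n=n^{-w}\sum_{i\in\{1,\dots,n\}^w}\big(\tilde Y(s+i+h)-\tilde Y(s+i)\big)^2 .$$
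Under $\delta$ these increments have covariance function $c_h$. Hence $S_n$ has mean $2\delta(h)$, and its variance tends to zero by (5.2). By domination, $S_n\to2\delta(h)$ in probability also under $\delta'$. Under $\delta'$ it has mean $2\delta'(h)$ and bounded second moments. So $\delta'(h)=\delta(h)$. ∎

Condition (5.2) says that $\delta(h)$ can be read off from a single path of $W$ on $\mathcal S$. This is microergodicity in the sense of Stein (1999).

We now consider the fractional models
$$\delta_\theta(z)=\sum_{k=1}^{k_0}C_k\|A_kz\|^{\alpha_k},\qquad C_k>0,\quad 0<\alpha_k<2, \tag{5.3}$$
where $\|\cdot\|$ is the Euclidean norm and the $A_k$ are non-zero matrices with $d$ columns. The $C_k$, $A_k$ and $\alpha_k$ depend continuously on $\theta$, which ranges over a compact set $\Theta$. For exponents below 2 this covers the three model classes of Buhl and Klüppelberg (2019), including rotations and geometric anisotropy. Writing $z=(h,u)$ for a space-time lag, their basic forms are

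- (I) $\ C_1\|h\|^{\alpha_1}+C_2|u|^{\alpha_2}$,
- (II) $\ \sum_{k<d}C_k|h_k|^{\alpha_k}+C_d|u|^{\alpha_d}$,
- (III) $\ \sum_{k<d}C_k|h_k-u\tau_k|^{\alpha_k}+C_d|u|^{\alpha_d}$.

We call the model *identifiable* if distinct parameters give different values of $\delta_\theta$ at some lag in $\mathcal S-\mathcal S$. Universal consistency refers to $\mathcal K=\{\mu^{\delta_\theta}:\theta\in\Theta\}$.

**Theorem 5.** *Consider the model (5.3), where $\Theta$ has at least two points.*

*(i) No estimator of $\theta$ based on one record is universally consistent.*

*(ii) Suppose that the model is identifiable and that, for all $\theta$, no $A_k$ vanishes on $\{0\}\times\mathbb R^w$. Then the parameter of $\hat\mu_n$ is a universally consistent estimator of $\theta$ from two records. The condition on the $A_k$ always holds if all dimensions increase. For model (III) on a fixed spatial domain with increasing time, it holds if all $\tau_k\ne0$ on $\Theta$.*

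*(iii) Consider model (I) on a fixed spatial domain $\mathcal F$ with $|\mathcal F|\ge2$ and increasing time. Then $(C_2,\alpha_2)$ has a universally consistent estimator from two records. If $\Theta$ contains two points which differ only in $C_1$, then $C_1$ has no universally consistent estimator from any finite number of records.*

*Proof.* (i) Take two distinct parameters. If their tail measures coincide, there is nothing to prove. Otherwise apply Theorem 2(i).

(ii) The map $\theta\mapsto\mu^{\delta_\theta}$ is continuous. The tail measure determines $\delta_\theta$ on $\mathcal S-\mathcal S$, so the map is also injective. Hence $\mathcal K$ is compact and $\theta$ is a continuous function on it.

For $0<\alpha<2$ and fixed $y'$, the second difference $\|y+y'\|^\alpha+\|y-y'\|^\alpha-2\|y\|^\alpha$ is bounded in $y$ and tends to zero as $\|y\|\to\infty$. If $A_k$ does not vanish on $\{0\}\times\mathbb R^w$, then for each $R$ the proportion of $i\in\{-n,\dots,n\}^w$ with $\|A_ki\|\le R$ tends to zero. Thus (5.2) holds at every lag. Proposition 1 and identifiability give (4.1), and Theorem 3 applies.

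(iii) At a purely temporal lag the spatial term of model (I) does not contribute to $c_h$, so (5.2) holds there. The values $\delta(0,1)$ and $\delta(0,2)$ are continuous functions on $\mathcal K$ and determine $(C_2,\alpha_2)$. Proposition 1 and Theorem 3 give the first claim.

For the second claim take $s_0=(a_0,0)$. Then $Y(a,u)=Y_1(a)+Y_2(u)$ with independent Gaussian processes $Y_1$ and $Y_2$, and the law of $Y_2$ does not involve $C_1$. The vector $(Y_1(a):a\in\mathcal F\setminus\{a_0\})$ has covariance matrix $C_1\Sigma$, where $\Sigma$ is non-singular because $\alpha_1<2$. For $C_1'<C_1$, the logarithm of the ratio of its densities under $C_1'$ and $C_1$ is a quadratic function with negative definite leading part. The ratio is therefore bounded by a constant $1/p$. By (5.1), $p\mu^{\delta'}_{\mathcal B_r}\le\mu^\delta_{\mathcal B_r}$ for all $r$. Now apply Theorem 2. ∎

Under a known mixing rate, a fixed spatial domain is no obstacle to consistency. Without one, it is an obstacle for the separable model (I), since a cluster of extremes then carries only one finite-dimensional spatial profile. A non-zero velocity $\tau$ moves new parts of the profile across the fixed stations and removes the obstacle.

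## Appendix

### A.1 Mixing and tiling

A stationary process on $\mathcal S$ is *$\alpha$-mixing with respect to the increasing directions* if, for all $k_1,k_2\in\mathbb N$,
$$\sup|\mathbb P(E_1\cap E_2)-\mathbb P(E_1)\mathbb P(E_2)|\to0,\qquad z\to\infty .$$
The supremum runs over events $E_j$ determined by the values on $\mathcal F\times I_j$, where $|I_j|\le k_j$ and the sets $I_1,I_2\subset\mathbb Z^w$ have distance at least $z$. Such a process is ergodic. A process is *finitely dependent* if its restrictions to any two sufficiently distant sets of this form, of arbitrary size, are independent.

A *Fréchet field* is a stationary process on $\mathcal S$ with unit Fréchet margins. It need not be ergodic. For $t\ge1$ and $x\in[1,\infty]^{\mathcal B_r}$ put
$$T_Z(t,x)=t\,\mathbb P\big(Z(s)>tx_s\text{ for some }s\in\mathcal B_r\big),\qquad V_\mu(x)=\mu_{\mathcal B_r}\big(\{y:y_s>x_s\text{ for some }s\}\big).$$
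For a Fréchet field both quantities lie in $[0,M_r]$. Let $\|\cdot\|_r$ denote the supremum over $x$. It increases with $r$, because infinite coordinates are allowed.

The functions $T_Z(t,\cdot)$ are monotone and $V_\mu$ is continuous, so pointwise convergence is uniform. Hence $Z$ has tail measure $\mu$ if and only if $\|T_Z(t)-V_\mu\|_r\to0$ for every $r$ (Resnick, 2007, Lemma 6.1). For the max-stable process, $T_{\eta^\mu}(t)=t(1-\exp(-V_\mu/t))$, whence
$$\|T_{\eta^\mu}(t)-V_\mu\|_r\le M_r^2/t. \tag{A.1}$$

Let $(\zeta_i)_{i\in\mathbb Z^w}$ be independent uniform variables, and let $c(i)$ be the location of their maximum over $i+\{-L,\dots,L\}^w$. The map $c$ is constant on a finite set $I$ whenever the maximum over the union of these cubes, $i\in I$, lies in their intersection. So the probability $\pi(I,L)$ that $c$ is not constant on $I$ tends to zero as $L\to\infty$. We abbreviate $\pi_r(L)=\pi(\{-r,\dots,r\}^w,L)$.

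Given a stationary process $Z$, take independent copies $(Z_k)_{k\in\mathbb Z^w}$, independent of the $\zeta_i$, and define the *tiled* process
$$Z^{[L]}(a,i)=Z_{c(i)}(a,i).$$

**Lemma A.1.** *If $Z$ is a Fréchet field, then $Z^{[L]}$ is a finitely dependent Fréchet field. As $L\to\infty$, its law on each $\mathcal D_n$ converges to that of $Z$ in total variation. Moreover,*
$$\sup_{t\ge1}\|T_{Z^{[L]}}(t)-T_Z(t)\|_r\le M_r\pi_r(L).$$

*Proof.* Stationarity is clear. Values at distance greater than $2L$ use disjoint families of the $\zeta_k$ and $Z_k$. Given $c$, the margins are unit Fréchet, and on any set where $c$ is constant the process has the law of $Z$. ∎

### A.2 Splicing two processes at a high level

For $v\ge3$ let $y$ be the tiled version, with $L=\lceil v\rceil$, of a process which is equal to one uniform variable on $[0,1]$ at all sites. Put $b(s)=v^{1+y(s)}\in[v,v^2]$. For processes $X$ and $Z$, taken independent of each other and of $y$, define
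$$(X\triangleright_vZ)(s)=\begin{cases}X(s)&\text{if }\max\{X(s),Z(s)\}\le b(s),\\ Z(s)&\text{otherwise.}\end{cases}$$
Every use of this operation involves a new independent $y$. Put $G_v(t)=\mathbb P(b(s)\le t)$, so that $G_v=0$ on $[1,v]$ and $G_v=1$ on $[v^2,\infty)$. Finally, put
$$\kappa_r(v)=M_r\Big(\pi_r(\lceil v\rceil)+\frac{2+\log\log v}{\log v}\Big).$$
This quantity increases with $r$ and tends to zero as $v\to\infty$.

**Lemma A.2.** *Let $X$ and $Z$ be stationary, and put $X'=X\triangleright_vZ$.*

*(a) For $t\ge v^2$ we have $T_{X'}(t)=T_Z(t)$.*

*(b) If $X$ is finitely dependent and $Z$ is finitely dependent or $\alpha$-mixing, then $X'$ has the same property as $Z$.*

*(c) If $X$ and $Z$ are Fréchet fields, then so is $X'$. In this case $\mathbb P(X'(s)\ne X(s))\le2/v$, and for all $t\ge1$,*
$$\big\|T_{X'}(t)-(1-G_v(t))T_X(t)-G_v(t)T_Z(t)\big\|_r\le\kappa_r(v). \tag{A.2}$$

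*Proof.* (a) For $u\ge b(s)$ we have $X'(s)>u$ if and only if $Z(s)>u$.

(b) The restrictions of $(X,b)$ to two distant sets are independent of each other and of $Z$. Conditioning on $(X,b)$ shows that, at large distances, the mixing coefficients of $X'$ are bounded by those of $Z$.

(c) Given $b$, the variables $X(s)$ and $Z(s)$ are exchangeable on the event $\{\max\{X(s),Z(s)\}\le b(s)\}$. So $X'(s)$ has the law of $Z(s)$. It differs from $X(s)$ with conditional probability at most $2/b(s)$.

For (A.2), condition on $b$ and fix $s_0\in\mathcal B_r$. We compare the conditional version of $T_{X'}(t)$ with $T_Z(t)$ if $b(s_0)\le t$, and with $T_X(t)$ otherwise. The difference is always at most $M_r$. If $b$ is constant on $\mathcal B_r$ and $b(s_0)\le t$, it is zero. If $b$ is constant on $\mathcal B_r$ and $b(s_0)>t\log v$, it is at most $2M_rt/b(s_0)\le2M_r/\log v$. The remaining cases have probability at most $\pi_r(\lceil v\rceil)+\log\log v/\log v$, because $\log b(s_0)$ is uniform on an interval of length $\log v$. ∎

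In particular, splicing a process of $\mathcal P^*(\mu)$ onto a finitely dependent Fréchet field gives a process of $\mathcal P^*(\mu)$.

**Lemma A.3.** *Let $X_0,Z_1,Z_2,\dots$ be independent, finitely dependent Fréchet fields, and put $X_k=X_{k-1}\triangleright_{v_k}Z_k$. Suppose that $r_k$ is non-decreasing with $r_k\to\infty$, that $v_k\ge2^k$ and $\kappa_{r_k}(v_k)\le2^{-k}$, and that*
$$\sup_{t\ge v_k}\|T_{Z_k}(t)-V_\mu\|_{r_k}\to0,\qquad k\to\infty .$$
*Then $X_k$ converges almost surely at every site to a process $X\in\mathcal P^*(\mu)$, and*
$$\mathbb P(X(s)\ne X_k(s))\le\sum_{j>k}2/v_j. \tag{A.3}$$

*Proof.* Convergence and (A.3) follow from Lemma A.2(c) and the Borel-Cantelli lemma. The limit is a Fréchet field. By (A.3), on any set of bounded cardinality it coincides with the finitely dependent process $X_k$ up to a probability which tends to zero with $k$, uniformly in the set. Hence $X$ is $\alpha$-mixing.

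Let $e_k=\sup_{j\ge k}\sup_{t\ge v_j}\|T_{Z_j}(t)-V_\mu\|_{r_j}$, and let $t\ge v_k^2$. By Lemma A.2(a), $\|T_{X_k}(t)-V_\mu\|_{r_k}\le e_k$. For $j>k$ we use (A.2), in which $T_{Z_j}(t)$ has positive weight only if $t>v_j$. By induction,
$$\|T_{X_j}(t)-V_\mu\|_{r_k}\le e_k+\sum_{k<l\le j}2^{-l}.$$
Letting $j\to\infty$ gives $\|T_X(t)-V_\mu\|_{r_k}\le e_k+2^{-k}$ for all $t\ge v_k^2$. So $X$ has tail measure $\mu$. ∎

Taking for $Z_k$ tiled versions of $\eta^\mu$, with large $L$ and large $v_k$, shows that $\mathcal P^*(\mu)$ is non-empty.

### A.3 A locking lemma

The next lemma turns a pointwise assumption on mixing processes into a uniform statement, which also covers non-ergodic ones.

**Lemma A.4.** *Let $\ell_n$ be measurable $[0,1]$-valued functions of $J$ records on $\mathcal D_n$. Suppose that $\limsup_n\mathbb E_X\ell_n<\gamma$ for every $X\in\mathcal P^*(\mu)$. Let $r_0\in\mathbb N$, $\varepsilon\in(0,1]$ and a function $v^*:\mathbb N\to[3,\infty)$ be given. Then there are $r\ge r_0$, $v\ge v^*(r)$, $N\in\mathbb N$ and a finitely dependent Fréchet field $X$ with the following properties.*

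*(a) $\|T_X(t)-V_\mu\|_{r_0}\le\varepsilon+M_{r_0}^2/t$ for all $t\ge1$.*

*(b) $\mathbb E_{X\triangleright_vZ}\,\ell_n\le\gamma$ for all $n\ge N$ and for every Fréchet field $Z$ with*
$$\sup_{t\ge v}\|T_Z(t)-V_\mu\|_r\le1/r. \tag{A.4}$$

*Proof.* Suppose that the lemma is false. By (A.1) and Lemma A.1, some tiled version $X_0$ of $\eta^\mu$ satisfies (a) with $\varepsilon/2$ in place of $\varepsilon$. Put $n_0=1$ and $r_k=r_0+k+\lceil4/\varepsilon\rceil$.

Assume that $n_{k-1}$ and a finitely dependent Fréchet field $X_{k-1}$ satisfying (a) have been constructed. Choose $v_k\ge v^*(r_k)$ so large that
$$\kappa_{r_k}(v_k)\le\varepsilon2^{-k-1}\quad\text{and}\quad v_k\ge2^{k+1}J|\mathcal D_{n_{k-1}}| . \tag{A.5}$$
Property (b) must fail for $X_{k-1}$, $r_k$, $v_k$ and $N=n_{k-1}+1$. So there are $n_k>n_{k-1}$ and a Fréchet field $Z$ which satisfies (A.4) for $(r_k,v_k)$ and for which
$$\mathbb E_{X_{k-1}\triangleright_{v_k}Z}\,\ell_{n_k}>\gamma .$$
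By Lemma A.1, for large $L$ this inequality remains true for $Z_k=Z^{[L]}$, and $Z_k$ satisfies (A.4) with $2/r_k\le\varepsilon/2$ on the right. Put $X_k=X_{k-1}\triangleright_{v_k}Z_k$. By (A.2) and induction,
$$\|T_{X_k}(t)-V_\mu\|_{r_0}\le\varepsilon/2+M_{r_0}^2/t+\sum_{j\le k}\varepsilon2^{-j-1},\qquad t\ge1 .$$
Thus $X_k$ satisfies (a), and the recursion continues.

Lemma A.3 gives a limit $X\in\mathcal P^*(\mu)$. By (A.3) and (A.5), the $J$ records of $X$ and of $X_k$ coincide on $\mathcal D_{n_k}$ with probability at least $1-2^{-k}$. Hence $\mathbb E_X\ell_{n_k}\ge\gamma-2^{-k}$ for all $k$, which contradicts the assumption. ∎

### A.4 Proof of Theorem 2

Let $\gamma>e$. We show that $\gamma\ge Q(1-\gamma)$, where $Q=1$ in case (i). Both assertions follow on letting $\gamma\downarrow e$. We write $V_k=V_{\mu_k}$.

**Part I: Hidden tails.** Let $\bar F(z)=1-\exp(-1/z)$ and fix $\omega\in(0,1)$. For a tail measure $\mu$ put $U(s)=\bar F(\eta^\mu(s))$. Toss one coin for the whole process, independently of $U$, and define
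$$H^\mu(s)=\begin{cases}\bar F^{-1}(\omega U(s))&\text{with probability }\omega,\\ \bar F^{-1}(\omega+(1-\omega)U(s))&\text{with probability }1-\omega .\end{cases}$$
This is a Fréchet field. In the second case we call it *quiet*. It is then bounded by $z_\omega=\bar F^{-1}(\omega)$. Since $\bar F^{-1}(\omega\bar F(z))\sim z/\omega$ as $z\to\infty$, the process $H^\mu$ has tail measure $\mu$.

**Part II: Locking the test at $\mu_0$.** Apply Lemma A.4 to $\ell_n=\varphi_n$ and $\mu_0$, with $v^*(r)=6rM_r^2$. We obtain $X_0$, $r$, $v$ and $N$. Put $\varepsilon=1/(6r)$, so that $M_r^2/t\le\varepsilon$ for $t\ge v$.

Define a new test $\tilde\varphi_n$ as follows: splice each record onto an independent copy of $X_0$ at level $v$, apply $\varphi_n$, and average over the added randomness. Then $\mathbb E_Z\tilde\varphi_n=\mathbb E_{X_0\triangleright_vZ}\,\varphi_n$. By Lemma A.4(b),
$$\mathbb E_Z\tilde\varphi_n\le\gamma\quad\text{for }n\ge N,\text{ if $Z$ is a Fréchet field with }\sup_{t\ge v}\|T_Z(t)-V_0\|_r\le6\varepsilon . \tag{A.6}$$
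By Lemma A.2, we still have $\limsup_n\mathbb E_Z(1-\tilde\varphi_n)<\gamma$ for all $Z\in\mathcal P^*(\mu_1)$.

In case (ii) put $K=\lfloor1/p\rfloor$ and $\mu_2=(\mu_0-p\mu_1)/(1-p)$. In case (i) choose an integer $K\ge M_r/\varepsilon$, and put $p=1/K$ and $\mu_2=\mu_0$. In both cases $Kp\le1$, $Kp^J=Q$ and
$$\|pV_1+(1-p)V_2-V_0\|_r\le\varepsilon. \tag{A.7}$$
Let $Y$ be a tiled version of $\eta^{\mu_2}$ with $\|T_Y(t)-V_2\|_r\le2\varepsilon$ for all $t\ge v$.

**Part III: $K$ imitations of $\mu_1$.** We construct levels $v=v_1\le u_1<v_2\le u_2<\dots<v_K\le u_K$ and Fréchet fields $A_1,\dots,A_K$. Put $\Gamma_1(Z)=Z$, and $\Gamma_j(Z)=Y\triangleright_{v_j}Z$ for $j\ge2$. Each $\Gamma_j$ maps $\mathcal P^*(\mu_1)$ into itself.

Suppose that $v_j$ has been chosen. Apply Lemma A.4 to $\mu_1$, with $r_0=r$ and the present $\varepsilon$. As $\ell_n$ take $1-\tilde\varphi_n$, evaluated at the records transformed by $\Gamma_j$ and averaged over the added randomness. Choose $v^*(r')\ge\max\{v_j,z_\omega\}$ so large that, for all $t\ge v^*(r')$,
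$$\kappa_r(t)\le\varepsilon\quad\text{and}\quad\|T_{H^{\mu_1}}(t)-V_1\|_{r'}\le\min\{\varepsilon,1/r'\}.$$
The lemma provides a field $X_j$, a level $u_j$ and an index $N_j$, and $H^{\mu_1}$ satisfies the corresponding condition (A.4). Therefore the Fréchet field
$$B_j=\Gamma_j\big(X_j\triangleright_{u_j}H^{\mu_1}\big)$$
satisfies $\mathbb E_{B_j}\tilde\varphi_n\ge1-\gamma$ for all $n\ge N_j$. When $H^{\mu_1}$ is quiet, $B_j\le u_j^2$ at all sites.

If $j=K$, put $A_K=B_K$. If $j<K$, choose $v_{j+1}\ge u_j^2$ so large that $\kappa_r(v_{j+1})\le\varepsilon$ and $\|T_{H^{\mu_2}}(t)-V_2\|_r\le\varepsilon$ for all $t\ge v_{j+1}$. Then put
$$A_j=B_j\triangleright_{v_{j+1}}H^{\mu_2}.$$
If both hidden processes are quiet, then neither $B_j$ nor $H^{\mu_2}$ exceeds $v_{j+1}$, so $A_j=B_j$ at all sites. With $J$ records this gives
$$\mathbb E_{A_j}\tilde\varphi_n\ge1-\gamma-2J\omega,\qquad n\ge N_j. \tag{A.8}$$

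**Part IV: The mixture looks like $\mu_0$ at all levels.** Put $g_1=1$, $g_{K+1}=0$, and $g_j=G_{v_j}(t)$ for $2\le j\le K$. Since $v_{j+1}\ge v_j^2$, we have $g_jg_{j+1}=g_{j+1}$. Let $t\ge v$. Lemma A.4(a) gives $\|T_{X_j}(t)-V_1\|_r\le2\varepsilon$. Applying (A.2) to the successive splicings, we obtain
$$\begin{aligned}
\big\|T_{X_j\triangleright_{u_j}H^{\mu_1}}(t)-V_1\big\|_r&\le3\varepsilon,\\
\big\|T_{B_j}(t)-V_2-g_j(V_1-V_2)\big\|_r&\le4\varepsilon,\\
\big\|T_{A_j}(t)-V_2-(g_j-g_{j+1})(V_1-V_2)\big\|_r&\le5\varepsilon .
\end{aligned}$$

Let $Z$ be equal to $A_j$ with probability $p$ for each $j=1,\dots,K$, and equal to $\eta^{\mu_2}$ with the remaining probability $1-Kp$. This is a Fréchet field. The differences $g_j-g_{j+1}$ sum to one, so $T_Z(t)$ is within $5\varepsilon$ of $pV_1+(1-p)V_2$. By (A.7), the field $Z$ satisfies the condition in (A.6).

For each $j$, with probability $p^J$ all records of $Z$ are copies of $A_j$. For large $n$, (A.6) and (A.8) therefore give
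$$\gamma\ge\mathbb E_Z\tilde\varphi_n\ge Kp^J(1-\gamma-2J\omega)=Q(1-\gamma-2J\omega).$$
Since $\omega$ was arbitrary, $\gamma\ge Q(1-\gamma)$. ∎

### A.5 Proof of Theorem 4

Fix $Z^1\in\mathcal P^*(\mu_1)$.

(i) Let $\gamma$ exceed the worst-case error, and let $\omega\in(0,1)$. For $r\in\mathbb N$ put $\varepsilon=1/(2rM_r)$ and $\beta=1-(1-\varepsilon)\omega$. Let $g$ be the quantile function of the density $\beta^{-1}(\varepsilon\mathbf 1_{(0,\omega)}+\mathbf 1_{[\omega,1)})$. Define, site by site,
$$Z_r'=\bar F^{-1}\big(g(\bar F(Z^1))\big),\qquad Z''=\bar F^{-1}\big(\omega\bar F(\eta^{\mu_0})\big).$$
Let $Z_r$ be equal to $Z_r'$ with probability $\beta$ and to $Z''$ otherwise. On the uniform scale the marginal densities of the two cases add up to one, so $Z_r$ is a Fréchet field.

The two transformations are asymptotically linear, with slopes $\varepsilon/\beta$ and $1/\omega$. Hence $Z_r'\in\mathcal P^\circ(\mu_1)$, and $Z_r$ has tail measure $\varepsilon\mu_1+(1-\varepsilon)\mu_0$. By the choice of $\varepsilon$, there is $v^*(r)$ such that $\|T_{Z_r}(t)-V_0\|_r\le1/r$ for all $t\ge v^*(r)$.

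Apply Lemma A.4 to $\varphi_n$, $\mu_0$ and this function $v^*$. We obtain $X_0$, $r$ and $v$ such that, for large $n$,
$$\gamma\ge\mathbb E_{X_0\triangleright_vZ_r}\,\varphi_n\ge(1-\omega)^J\,\mathbb E_{X_0\triangleright_vZ'_r}\,\varphi_n .$$
By Lemma A.2(a) and (b), $X_0\triangleright_vZ_r'\in\mathcal P^\circ(\mu_1)$. So the last expectation is eventually at least $1-\gamma$. Letting $\omega\to0$ gives $\gamma\ge1/2$.

(ii) Put $p_k=k^{-1/J}$, and let $r_k\uparrow\infty$ so slowly that $p_kM_{r_k}\to0$. Let $\tilde Z_k$ be equal to $Z^1$ with probability $p_k$ and to $\eta^{\mu_0}$ otherwise. Start from any finitely dependent Fréchet field $X_0$ and from $n_0=1$. Given $X_{k-1}$ and $n_{k-1}$, proceed in three steps.

1. Choose $v_k$ such that (A.5) holds with $\varepsilon=1$, and such that $\|T_{\tilde Z_k}(t)-V_0\|_{r_k}\le p_kM_{r_k}+1/k$ for all $t\ge v_k$.
2. Since $X_{k-1}\triangleright_{v_k}Z^1\in\mathcal P^*(\mu_1)$, we can choose $n_k>n_{k-1}$ such that $\varphi_{n_k}=0$ has probability at most $2^{-k}$ under this process.
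3. Put $Z_k=\tilde Z_k^{[L]}$ and $X_k=X_{k-1}\triangleright_{v_k}Z_k$. Let $E_k$ be the event that, in each of the $J$ records, the tiling map $c$ of $Z_k$ is constant on $\{1,\dots,n_k\}^w$ and selects a copy of $Z^1$. Take $L$ so large that $M_{r_k}\pi_{r_k}(L)\le1/k$ and $\mathbb P(E_k)\ge p_k^J/2=1/(2k)$.

By Lemma A.3 the limit $X$ belongs to $\mathcal P^*(\mu_0)$. The events $E_k$ are independent, so almost surely infinitely many of them occur. Given $E_k$, the records of $X_k$ on $\mathcal D_{n_k}$ are independent copies of $X_{k-1}\triangleright_{v_k}Z^1$. The records of $X$ and $X_k$ differ on $\mathcal D_{n_k}$ with probability at most $2^{-k}$. For the records of $X$ we conclude that
$$\mathbb P(E_k\cap\{\varphi_{n_k}=0\})\le2^{1-k}.$$
By the Borel-Cantelli lemma, almost surely $\varphi_{n_k}=1$ for infinitely many $k$. ∎
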